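\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{\bf Bounded Mixing Time for Student-$t$ Shrinkage Factor Models with a Known Number of Strong Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Lee observed that the Gibbs sampler for their Student-$t$ factor model mixes slowly when the dimension $p$ far exceeds the sample size $n$, and they proposed updating the latent factors by Hamiltonian Monte Carlo. We identify the cause of the slow mixing and remove it. We assume that $n^{\alpha_0}\le p\le n^{\alpha}$ with $\alpha_0>1$, that the number $k$ of factors is fixed and known, and that the true loadings are strong and not too sparse. The degrees of freedom may be misspecified. We first prove that, however the latent variables are updated, their sampler needs at least order $p$ iterations from some warm start, even for the largest eigenvalue of the scatter matrix. We then add to a blocked Gibbs sampler one exact draw of dimension $k^2+k+1$ along the symmetry group of the likelihood. If the shrinkage prior selects a single basis for the true loadings, the total variation distance to the joint posterior tends to zero after $\lceil(\alpha+5)/2\rceil$ iterations. This holds from every warm start, and from a random start after two preliminary sweeps. For $\alpha<2$, a collapsed version needs two iterations and no condition on the basis.
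\end{abstract}

\section{Introduction}
\label{intro}
A factor model describes the dependence among $p$ variables through a matrix $\Omega=\Lambda\Lambda^T+\Sigma$, where $\Lambda$ has $k\ll p$ columns and $\Sigma$ is diagonal. The shrinkage prior of \citet{bd} is a standard choice for $\Lambda$. To handle heavy-tailed data, \citet{lee} combined it with a multivariate $t$ likelihood and proved weak consistency for fixed $p$. Their model is intended for $n\ll p$, and there they found that the Gibbs sampler mixes slowly. Their remedy was to collapse one conditional and to update the latent factors by the No-U-Turn sampler. They did not analyze how many iterations either algorithm needs.

Slow mixing in latent variable models is often treated by parameter expansion, that is, by moves along a transformation group \citep{liuwu,meng,liusab}. Under general conditions, such moves cannot make a data augmentation algorithm worse \citep{hobert}. In factor analysis, \citet{ghosh} expanded the factor variances and \citet{rockova} used rotations to accelerate a search for the mode. \citet{ma} added scaling moves to a Gibbs sampler and remarked that more global moves are needed. The support for these methods in factor models is mainly numerical.

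Dimension-free convergence bounds are available for Gaussian crossed random effects \citep{papa}, for linear mixed models \citep{jin}, and for hierarchical models whose global parameter has fixed dimension \citep{ascolani}. \citet{ceriani} proposed a fast blocked sampler for matrix factorization, but their coupling bounds concern Gaussian targets. An accelerated Gibbs sampler has also been tested on matrix factorization (arXiv:2612.45195). Hybrid samplers have been compared with the exact Gibbs samplers that they approximate \citep{qin,gao}. None of these bounds covers the present posterior. Both of its blocks grow in dimension, every row and column of the data has an unknown scale, and the prior is neither log-concave nor rotation invariant.

This work gives lower and upper bounds for that posterior. Throughout, $k$ is fixed at its true value, the loadings are strong and not too sparse, and $p$ grows as a power of $n$ larger than one. We show that the algorithm of \citet{lee} needs at least order $p$ iterations for every tuning of the No-U-Turn sampler. The obstruction is the invariance of the likelihood under a change of basis of the factors. The $t$ likelihood has a second invariance, which forces order $n$ iterations even if the first is dealt with.

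Our main result is that one exact move along these two symmetries makes the mixing time bounded, provided that the prior selects a single basis for the true loadings. For $p\le n^3$, two preliminary sweeps from a random start and four further iterations suffice. The conclusion is in total variation, for all parameters and latent variables jointly. It does not require the data to follow a $t$ distribution or to have a finite mean.

Sect.~\ref{sec:2} recalls the model and its sampler. Sect.~\ref{sec:3} describes the modified sampler and states the theorems. Sect.~\ref{sec:4} verifies the assumptions for spike-and-slab loadings, and Sect.~\ref{sec:5} discusses the limits of the results.

\section{The Student-$t$ Factor Model and Its Sampler}
\label{sec:2}
Write $\lambda_j^T$ for the $j$th row of $\Lambda$ and $\Sigma=\diag(w_1^{-1},\dots,w_p^{-1})$. With $k$ columns, the model of \citet{lee} is
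\begin{equation}
\begin{gathered}
\mathbf y_i\mid\eta_i,\gamma_i\sim\mathcal N_p(\Lambda\eta_i,\Sigma/\gamma_i),\quad
\eta_i\mid\gamma_i\sim\mathcal N_k(0,I/\gamma_i),\quad
\gamma_i\sim\Ga(\nu/2,\nu/2),\\
\lambda_{jh}\mid\phi_{jh},\tau_h\sim\mathcal N(0,\phi_{jh}^{-1}\tau_h^{-1}),\quad
\phi_{jh}\sim\Ga(\kappa/2,\kappa/2),\quad w_j\sim\Ga(a_\sigma,b_\sigma).
\end{gathered}
\label{model}
\end{equation}
The positive numbers $\nu,\kappa,a_\sigma,b_\sigma$ are fixed. The prior $\Pi_\tau$ of $\tau=(\tau_1,\dots,\tau_k)$ is the multiplicative gamma process: $\tau_h=\prod_{l\le h}\delta_l$, with $\delta_1\sim\Ga(a_1,1)$ and $\delta_l\sim\Ga(a_2,1)$ for $l\ge2$. The shapes $a_1,a_2$ may be fixed or have gamma hyperpriors, possibly truncated. Integrating out $\phi_{jh}$ gives $\lambda_{jh}$ a density proportional to $\tau_h^{1/2}\exp\{-\rho(\tau_h^{1/2}\lambda_{jh})\}$, where
\[
\rho(t)=\frac{\kappa+1}{2}\log\Big(1+\frac{t^2}{\kappa}\Big).
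\]
We put $x=(\gamma_i,\eta_i)_{i\le n}$ and $\theta=(w_j,\lambda_j)_{j\le p}$. The joint posterior and its marginals are denoted by $\pi$.

Given $k$, an iteration of the algorithm of \citet{lee} first draws $\Lambda$ and $\Sigma$ from their full conditionals. It next moves $\eta$ by a No-U-Turn step with $\gamma$ integrated out, and redraws $\gamma$. It then updates $\phi,\delta,a_1,a_2$. We take each step to target the exact conditional under Eq.~\ref{model}.

\section{The Orbit Sampler}
\label{sec:3}
\subsection{The Orbit Step}
The group of pairs $(c,A)\in(0,\infty)\times GL_k(\mathbb R)$ acts by
\begin{equation}
\gamma_i\mapsto c\gamma_i,\qquad w_j\mapsto w_j/c,\qquad
\eta_i\mapsto A\eta_i,\qquad \lambda_j\mapsto A^{-T}\lambda_j .
\label{action}
\end{equation}
This leaves the distribution of the data given $(x,\theta)$ unchanged. The scalar $c$ has no counterpart under the normal likelihood, where $\gamma_i=1$.

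We use the following theorem of \citet{liusab}. Suppose that a group element $g$ is drawn with density proportional to $\pi(gs)|J_g(s)|$ with respect to left Haar measure, where $J_g$ is the Jacobian. Then the move $s\mapsto gs$ preserves $\pi$. For an invertible matrix $B$ with rows $b_h^T$, define
\[
\Phi(B;\Lambda)=-\log|\det B|+\frac1p\sum_{j=1}^p\sum_{h=1}^k\rho(b_h^T\lambda_j).
\]
The \emph{orbit step} draws $(c,A)$ and a new $\tau$ from the law proportional to
\begin{equation}
\begin{split}
c^{\,n(\nu+k)/2-pa_\sigma}|\det A|^n
\exp\Big\{-\frac c2\sum_i\gamma_i(\nu+|A\eta_i|^2)-\frac{b_\sigma}{c}\sum_jw_j-p\,\Phi(B;\Lambda)\Big\}&\\
\times\frac{dc}{c}\,\frac{dA}{|\det A|^k}\,\Pi_\tau(d\tau),
\qquad B=\diag(\tau)^{1/2}A^{-T},&
\end{split}
\label{orbit}
\end{equation}
and then applies Eq.~\ref{action}. This is the move of Liu and Sabatti for $(x,\theta)$, followed by a Gibbs update of $\tau$, so it preserves $\pi$. On the $\pi$-null set where Eq.~\ref{orbit} is not integrable, the state is left unchanged. The Haar measure is also right invariant, so the law of the output depends only on the orbit of $(x,\theta)$.

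\subsection{Inference}
One iteration of the \emph{orbit sampler} consists of three steps, with $\phi,a_1,a_2$ integrated out.
\begin{enumerate}
\item Perform the orbit step.
\item For each $i$, with $P=(I+\Lambda^T\Sigma^{-1}\Lambda)^{-1}$, draw
\[
\gamma_i\sim\Ga\Big(\frac{\nu+p}2,\frac{\nu+\mathbf y_i^T\Omega^{-1}\mathbf y_i}2\Big),\qquad
\eta_i\mid\gamma_i\sim\mathcal N_k(P\Lambda^T\Sigma^{-1}\mathbf y_i,P/\gamma_i).
\]
\item For each $j$, draw $(w_j,\lambda_j)$ from its conditional given $x$ and $\tau$.
\end{enumerate}
Step 3 can be done exactly by rejection. One proposes from the normal-gamma conditional that results from a flat prior on $\lambda_j$, and accepts with probability $\exp\{-\sum_h\rho(\tau_h^{1/2}\lambda_{jh})\}$. Step 1 is a draw in the fixed dimension $k^2+k+1$. An evaluation of its density costs $O(n+p)$ operations and does not involve the data matrix. We assume that this draw is exact.

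The \emph{cold start} takes $\Sigma=I$, $\tau_h=1$, and a matrix $\Lambda^{(0)}$ of independent $\mathcal N(0,1/p)$ entries. It then runs Steps 2 and 3 twice.

We also consider the \emph{collapsed orbit sampler}, a form of the algorithm of \citet{liuwu}. Its first step integrates out $\theta$: it draws $(c,A,\tau)$ with weight $c^n|\det A|^n\pi\big((c\gamma_i,A\eta_i)_i,\tau\big)$, relative to Haar measure in $(c,A)$, and transforms $x$. Step 3 and then Step 2 follow.

\subsection{Theoretical Properties}
Let the data be
\[
y_{ij}=(\gamma_i^*)^{-1/2}\big(\lambda_j^{*T}f_i^*+\sigma_j^*\varepsilon_{ij}\big),\qquad \lambda_j^*,f_i^*\in\mathbb R^k .
\]
Here $\lambda_j^*,f_i^*,\sigma_j^*$ are fixed or conditioned upon. The $\varepsilon_{ij}$ are independent with mean zero and variance one, and $\E\exp(|\varepsilon_{ij}|/C_0)\le2$ for a constant $C_0$. The $\gamma_i^*$ may depend on all the other variables. Put $\ell=(\log n)^{C_0}$. For $k\times k$ matrices, let $\dist(B,B')$ be the Frobenius distance minimized over permutations and sign changes of the rows of $B'$.
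\begin{itemize}
\item[(A1)] $k$ is fixed, and $n^{\alpha_0}\le p\le n^\alpha$ for constants $1<\alpha_0\le\alpha$.
\item[(A2)] $e^{-\ell}\le\gamma_i^*\le\ell$ and $|f_i^*|,|\lambda_j^*|\le\ell$. The $\sigma_j^*$ and the eigenvalues of $n^{-1}\sum_if_i^*f_i^{*T}$ and $p^{-1}\Lambda^{*T}\Lambda^*$ lie in $[C_0^{-1},C_0]$.
\item[(A3)] For every unit vector $b$, the fraction of indices $j$ with $|b^T\lambda_j^*|\ge C_0^{-1}$ is at least $(\kappa+1)^{-1}+C_0^{-1}$.
\item[(A4)] There is an invertible $B^*$ such that $\Phi(B;\Lambda^*)-\Phi(B^*;\Lambda^*)\ge C_0^{-1}\min\{1,\dist(B,B^*)^2\}$ for all invertible $B$.
\end{itemize}
Condition (A3) ensures that $\Phi(\cdot;\Lambda^*)$ has a minimizer. It resembles the existence condition of \citet{kent} for $t$ estimates of scatter. Condition (A4) says that the minimizer is nondegenerate, and unique up to the unavoidable symmetries.

Below, $C$ denotes constants that depend only on $k,\alpha_0,\alpha,C_0$ and the prior. We write $X\lesssim Y$ or $X=\tO(Y)$ if $|X|\le(\log n)^{C'}Y$ for large $n$, with $C'$ independent of $n$. The three theorems hold for all large $n$, on an event for $(\varepsilon_{ij})$ whose probability tends to one. The proofs are in the Appendix.

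\begin{theorem}
\label{thm:1}
Assume (A1)--(A3). Consider any sampler for Eq.~\ref{model} whose iteration is a composition of $\pi$-invariant Markov kernels.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda$ changes only through one draw from its full conditional per iteration. Then there is an initial law $\mu\le4\pi$ such that, for all $t\le p/C$, the law of the largest eigenvalue of $\Omega$ after $t$ iterations is at total variation distance at least $1/4$ from its posterior law.
\item[(b)] Suppose that $\Sigma$ changes only through one draw from its full conditional per iteration. Then the same holds for $\det\Sigma$ and all $t\le n/C$.
\end{enumerate}
If the draw is replaced by any $\pi$-invariant kernel that changes only that block, the conclusions hold for $t\le\sqrt p/C$ and $t\le\sqrt n/C$, respectively.
\end{theorem}

\begin{theorem}
\label{thm:2}
Assume (A1)--(A4). Let $\mathsf P$ be the kernel of the orbit sampler, and let $T=\lceil(\alpha+5)/2\rceil$. For each fixed integer $M\ge1$ and all $t\ge MT$,
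\[
\|\mu\mathsf P^t-\pi\|_{\mathrm{TV}}\lesssim\Big(\frac1{\sqrt n}+\sqrt{\frac np}\Big)^M
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\mu$ is any initial law with $\mu\le n^{C_0}\pi$;
\item[(ii)] $\mu$ is the law produced by the cold start given $\Lambda^{(0)}$, for any $\Lambda^{(0)}$ outside a set of probability $O(1/\log n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:3}
Assume (A1)--(A3) with $\alpha<2$. Let $\mathsf P_c$ be the kernel of the collapsed orbit sampler. For $\mu$ as in (i) or (ii), each fixed integer $M\ge1$ and all $t\ge2M$,
\[
\|\mu\mathsf P_c^t-\pi\|_{\mathrm{TV}}\lesssim\Big(\frac{\sqrt p}{n}+\sqrt{\frac np}\Big)^M.
\]
\end{theorem}

Both parts of Theorem~\ref{thm:1} apply to the plain Gibbs sampler and to the algorithm of \citet{lee} with any step size. The initial laws in that theorem satisfy (i). So, under (A1)--(A4), there is a start from which their algorithm needs at least $p/C$ iterations while $T$ suffice for the orbit sampler. Part (b) still applies if all variables other than $\Sigma$ are drawn jointly and exactly. Thus moves along $GL_k$ alone do not give a bounded mixing time under the $t$ likelihood. Theorems~\ref{thm:2} and \ref{thm:3} hold for any fixed prior $\Pi_\tau$ on $(0,\infty)^k$.

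The upper bounds rest on the following mechanism. The blocks $x$ and $\theta$ interact through the signal and through the noise. To first order, the interaction through the signal runs along the orbits. Once it is removed, a discrepancy in one block passes to the other through the noise matrix, which shrinks it by a factor $\tO(n^{-1/2})$.

\section{Example: Spike-and-Slab Loadings}
\label{sec:4}
The assumptions hold for $t$ data with randomly placed zeros in the loadings. The true degrees of freedom need not equal $\nu$, and the true loadings are not drawn from the prior.

\begin{proposition}
\label{prop}
Assume (A1). Let the entries of $\Lambda^*$ be independent, each standard normal with probability $q$ and zero otherwise, where $(\kappa+1)^{-1}<q<1$. Let the $\sigma_j^*$ be bounded away from zero and infinity, and put $\Sigma^*=\diag(\sigma_j^{*2})$. Given $\Lambda^*$, let the $\mathbf y_i$ be independent $t_p(\nu_0,0,\Lambda^*\Lambda^{*T}+\Sigma^*)$ vectors, for any fixed $\nu_0>0$. Then, for a large enough $C_0$, (A2)--(A4) hold with probability tending to one.
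\end{proposition}

For $\kappa=3$, the proposition allows any positive proportion of zeros below $75\%$.

\section{Discussion}
\label{sec:5}
Under (A1)--(A4), the slow mixing reported by \citet{lee} comes from a group of dimension $k^2+1$. No update of the latent variables alone removes it. One exact move along the group makes the mixing time of a blocked Gibbs sampler bounded.

The results have several limits. They do not cover redundant columns or the adaptive truncation of the infinite model. They also exclude loadings so sparse that (A3) fails. In that regime we expect $\tau_h$ to grow with $n$, so that the prior is no longer a small perturbation of the conditionals. The upper bounds concern warm and random starts, not the worst start, and they contain unspecified powers of $\log n$. Finally, we have counted iterations with an exact orbit step. A Metropolis step with a normal mixture proposal at the modes of Eq.~\ref{orbit} is a natural implementation, which we have neither analyzed nor tested.

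\section*{Appendix}
\subsection*{Preliminaries}
An event is \emph{overwhelming} if its complement has probability $O(n^{-D})$ for every $D$. Such a complement is \emph{negligible}. When a hypothesis contains $\lesssim$, the power of $\log n$ in the conclusion may depend on the power in the hypothesis. This is harmless, because each lemma is iterated only a bounded number of times. We write $\avg$ for an average over $i$, $j$ or both, and $\|\cdot\|$ for the operator norm.

\paragraph{The data.}
Put $l_j^*=\lambda_j^*/\sigma_j^*$ and $Z_{ij}=f_i^{*T}l_j^*+\varepsilon_{ij}$. Let $E=(\varepsilon_{ij})$ and $E'=(\varepsilon_{ij}^2-1)$. We work on the event that, for all index sets $I,J$ and all $i,j$,
\begin{gather}
|\varepsilon_{ij}|\lesssim1,\qquad \|E_{IJ}\|+\|E'_{IJ}\|\lesssim(|I|+|J|)^{1/2},\label{op}\\
\Big|\sum_is_iE'_{ij}\Big|+\Big|\sum_is_i\varepsilon_{ij}f_i^*\Big|\lesssim\sqrt n,\qquad
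\Big|\sum_js_jE'_{ij}\Big|+\Big|\sum_js_j\varepsilon_{ij}l_j^*\Big|\lesssim\sqrt p.\label{lin}
\end{gather}
The weights allowed in Eq.~\ref{lin} are $s_j=\sigma_j^{*2}$, and $s_i=(1+f_i^{*T}Qf_i^*)^{-1}$ and $s_j=(1+l_j^{*T}Ql_j^*)^{-1}$ for all $0\preceq Q\preceq nI$.

This event is overwhelming. Truncate the $\varepsilon_{ij}$ at $\log^2n$, which changes their first two moments negligibly, and apply Hoeffding's inequality. For Eq.~\ref{op}, take a union bound over at most $p^{|I|+|J|}$ pairs of sets of given sizes and over $1/4$-nets of the two unit spheres. For Eq.~\ref{lin}, take a union bound over a net of matrices $Q$ of polynomial size.

\paragraph{Frames.}
A \emph{frame} is a group element $(c,A)$. It assigns coordinates $(u_i,f_i)$ and $(v_j,l_j)$ to a state through
\[
\gamma_i=c\gamma_i^*u_i,\qquad \eta_i=(\gamma_i^*)^{-1/2}Af_i,\qquad
w_j=\frac{v_j}{c\sigma_j^{*2}},\qquad \lambda_j=\sigma_j^*A^{-T}l_j.
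\]
Frames are used only in the analysis. We keep the notation $B=\diag(\tau)^{1/2}A^{-T}$. A frame is \emph{moderate} if $c^{\pm1},\|A^{\pm1}\|,\tau_h\lesssim1$. The likelihood is proportional to $e^{-R/2}$, where
\[
R=\sum_{i,j}\{W_{ij}(\varepsilon_{ij}-D_{ij})^2-\log W_{ij}\},\qquad
W_{ij}=u_iv_j,\qquad D_{ij}=f_i^Tl_j-f_i^{*T}l_j^*.
\]
The matrices $W$ and $D$ do not depend on the frame. Let $\psi(t)=t-1-\log t$ and
\[
\mathcal D_x=\avg\{\psi(u_i)+u_i|f_i-f_i^*|^2\},\qquad
\mathcal D_\theta=\avg\{\psi(v_j)+v_j|l_j-l_j^*|^2\}.
\]
Coordinates are \emph{near} if $\mathcal D_x+\mathcal D_\theta\lesssim1/n$. They are \emph{central} if all of $u_i-1$, $f_i-f_i^*$, $v_j-1$, $l_j-l_j^*$ are $\tO(n^{-1/2})$. Central coordinates are near. A state is called near or central if its coordinates are so in some frame.

\paragraph{The conditionals.}
Each conditional in Steps 2 and 3 has a density in $z=(v,d)\in(0,\infty)\times\mathbb R^k$ proportional to
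\begin{equation}
v^{m/2+\beta-1}\exp\Big\{-\frac{mv}2(r-2e^Td+d^TSd)-U(z)\Big\}.
\label{cond}
\end{equation}
In Step 2 we have $z=(u_i,f_i-f_i^*)$, $m=p$, $\beta=(\nu+k)/2$ and $U=cu_i(\nu\gamma_i^*+|Af_i|^2)/2$. With $d_j=l_j-l_j^*$, the other parameters are
\begin{equation}
r_i=\avg_jv_j(\varepsilon_{ij}-d_j^Tf_i^*)^2,\quad
e_i=\avg_jv_jl_j(\varepsilon_{ij}-d_j^Tf_i^*),\quad
S=\avg_jv_jl_jl_j^T.
\label{nat}
\end{equation}
In Step 3 we have $z=(v_j,l_j-l_j^*)$, $m=n$, $\beta=a_\sigma$ and
\[
U=\frac{b_\sigma v_j}{c\sigma_j^{*2}}+\sum_h\rho(\sigma_j^*b_h^Tl_j),
\]
and Eq.~\ref{nat} holds with the two blocks exchanged. In a moderate frame, $U\ge0$, and $U,|\nabla U|\lesssim1$ wherever $|z|\lesssim1$.

Suppose that $\mathcal D_\theta\lesssim1/n$. Since $\psi(t)\ge\min(|t-1|,|t-1|^2)/C$, we have $\avg|v_j-1|\lesssim n^{-1/2}$. The Cauchy--Schwarz inequality then gives $\avg v_j|d_j|\lesssim n^{-1/2}$. By Eqs.~\ref{op} and \ref{lin},
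\begin{equation}
|r_i-1|+|e_i|+\|S-\avg l_j^*l_j^{*T}\|\lesssim n^{-1/2}.
\label{reg}
\end{equation}
The corresponding bound holds in Step 3 if $\mathcal D_x\lesssim1/n$.

\begin{lemma}
\label{lem:one}
Consider laws of the form in Eq.~\ref{cond} in moderate frames.
\begin{enumerate}
\item[(a)] Let $\hat v=(r-e^TS^{-1}e)^{-1}$ and $\hat z=(\hat v,S^{-1}e)$. If $r,\hat v,|e|,\|S^{\pm1}\|\lesssim1$, then $|z-\hat z|\lesssim m^{-1/2}$ with overwhelming probability.
\item[(b)] For two such laws of the same coordinate, both satisfying Eq.~\ref{reg}, define the \emph{discrepancy}
\begin{equation}
\Delta=\sqrt m\big(|r-r'|+|e-e'|+n^{-1/2}\|S-S'\|\big)+\frac1{\sqrt m}\sup_{|z|\le2}|\nabla(U-U')|.
\label{disc}
\end{equation}
After each law is conditioned on a suitable overwhelming ball of radius $\tO(m^{-1/2})$, their Hellinger distance is $\tO(\Delta)$. Under a maximal coupling of the conditioned laws,
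\[
\E|z-z'|\lesssim\Delta/\sqrt m,\qquad \Var\{g(z)-g(z')\}\lesssim\Delta/m
\]
for every real function $g$ with Lipschitz constant $\tO(1)$ on $\{|z|\le2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $U=0$, then $v\sim\Ga((m-k)/2+\beta,m/(2\hat v))$ and $d\mid v\sim\mathcal N(S^{-1}e,(mvS)^{-1})$. For $1\le t\le\sqrt m$, we then have $|z-\hat z|\lesssim tm^{-1/2}$ outside an event of probability $Ce^{-t^2/C}$. Including $e^{-U}$ and renormalizing multiplies probabilities by at most $e^{\tO(1)}$. Take $t$ to be a large power of $\log n$.

(b) Since $|e|,|e'|\lesssim n^{-1/2}$, we have $|\hat z-\hat z'|\lesssim\Delta/\sqrt m$. If $\Delta>1$, use the two balls from (a), and all the claims follow. If $\Delta\le1$, use one ball that contains both. On it $|d|\lesssim n^{-1/2}$, so the log ratio of the densities has gradient $\tO(\sqrt m\Delta)$ and oscillation $\tO(\Delta)$. Hence the Hellinger and total variation distances are $\tO(\Delta)$. Under a maximal coupling, $z-z'$ is nonzero with probability $\tO(\Delta)$, and it is always $\tO(m^{-1/2})$.
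\end{proof}

\paragraph{The orbit step in a frame.}
By invariance of Haar measure, the orbit step may be described as keeping the coordinates and drawing a new frame and a new $\tau$. Their law is proportional to
\begin{equation}
\exp\{-p\,\Xi(c,B)-n\Psi(c,A)\}\,\frac{dc}c\,\frac{dA}{|\det A|^k}\,\Pi_\tau(d\tau),
\label{orbit2}
\end{equation}
where
\begin{align*}
\Xi(c,B)&=a_\sigma\log c+b_\sigma\bar w/c+\Phi(B;\tilde\Lambda),\\
\Psi(c,A)&=-\tfrac{\nu+k}2\log c-\log|\det A|+\tfrac c2\{\nu\bar\gamma+\tr(AS_xA^T)\}.
\end{align*}
Here $\tilde\lambda_j=\sigma_j^*l_j$, $\bar w=\avg v_j/\sigma_j^{*2}$, $\bar\gamma=\avg\gamma_i^*u_i$ and $S_x=\avg u_if_if_i^T$. For fixed $\tau$, the measure $dA/|\det A|^k$ equals $dB/|\det B|^k$.

\begin{lemma}
\label{lem:orbit}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] There is a compact set $K\subset(0,\infty)\times GL_k\times(0,\infty)^k$, independent of $n$, that is overwhelming under Eq.~\ref{orbit2} whenever the coordinates are near.
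\item[(b)] Assume also (A4). For central coordinates there are $\hat c$ and $\hat B$, depending only on $(v_j,l_j)_j$, such that with overwhelming probability
\[
|c-\hat c|+\dist(B,\hat B)\lesssim n/p+p^{-1/2}.
\]
For two sets of central coordinates, $|\hat c-\hat c'|+\|\hat B-\hat B'\|\lesssim\avg(|v_j-v_j'|+|l_j-l_j'|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For near coordinates, $\bar w$ and the eigenvalues of $S_x$ lie in $[1/C,C]$, and $|\log\bar\gamma|\lesssim1$. All but $o(p)$ indices satisfy $|\tilde\lambda_j-\lambda_j^*|\le1/(2C_0)$. So (A3) gives
\begin{equation}
\Phi(B;\tilde\Lambda)\ge-\log|\det B|+(1+1/C)\sum_h\log_+|b_h|-C.
\label{coercive}
\end{equation}
By Hadamard's inequality, an upper bound on $\Phi$ therefore bounds $\|B\|$ from above and $|\det B|$ from below. Thus each sublevel set of $\Xi$ lies in a compact set independent of $n$. Also $\Xi\le C$ on any fixed compact set, because $\log(1+|d|^2)\le\psi(v)+v|d|^2$ and $\avg|l_j^*|^2\le C$.

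Let $\chi$ be the probability measure obtained by deleting $e^{-p\Xi}$ from Eq.~\ref{orbit2}. The substitution $A\mapsto\sqrt c\,AS_x^{1/2}$ shows that its normalizing constant is at most $e^{Cn}\bar\gamma^{-n\nu/2}=e^{\tO(n)}$. Hence a fixed compact set $K_0$ has $\chi(K_0)\ge e^{-\tO(n)}$. Under Eq.~\ref{orbit2}, the event $\Xi>1+\sup_{K_0}\Xi$ has probability at most $e^{-p+\tO(n)}$, which is negligible by (A1). This confines $(c,B)$ to a fixed compact set.

Given such a pair, $\tau$ has law proportional to $\exp\{-\frac n2\sum_h(s_h\tau_h-\log\tau_h)\}\Pi_\tau(d\tau)$, with $s_h=c(B^{-T}S_xB^{-1})_{hh}\in[1/C,C]$. The same comparison confines $\tau$ to a fixed compact set, outside an event of probability $Ce^{-n}$.

(b) On a fixed compact set, the derivatives of $\Phi(\cdot;\Lambda^*)$ up to order three are $\tO(1)$. The difference $\Phi(\cdot;\tilde\Lambda)-\Phi(\cdot;\Lambda^*)$ and its first two derivatives are $\tO(n^{-1/2})$. By Eq.~\ref{coercive}, $B^*$ lies in a fixed compact set, and by (A4) the Hessian of $\Phi(\cdot;\Lambda^*)$ there is at least $2I/C_0$.

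Consequently $\Phi(\cdot;\tilde\Lambda)$ is $C_0^{-1}$-strongly convex on a ball about $B^*$ whose radius is a negative power of $\log n$. Its minimizer $\hat B$ on that ball satisfies $\|\hat B-B^*\|\lesssim n^{-1/2}$. Put $\hat c=b_\sigma\bar w/a_\sigma$. The gradients of $\Phi$ for two sets of coordinates differ by $\tO(\avg|l_j-l_j'|)$, so strong convexity gives the last claim.

Write $s=|c-\hat c|+\dist(B,\hat B)$. Use strong convexity on the ball and its images under signed permutations, and (A4) outside them. This gives $\Xi(c,B)-\Xi(\hat c,\hat B)\ge s^2/C$ on $K$. For fixed $\tau$, the function $\Psi$ has Lipschitz constant $\tO(1)$ in $(c,B)$ there. So the conditional density of $(c,B)$, divided by its value at the nearest minimizer of $\Xi$, is at most $C\exp\{-ps^2/C+\tO(ns)\}$. On the ball of radius $1/p$ about that minimizer, the same ratio is at least $1/C$. Comparing masses proves the bound on $s$.
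\end{proof}

\subsection*{Location of the Posterior}
\begin{lemma}
\label{lem:post}
Assume (A1)--(A3). With overwhelming posterior probability, the state is central in a frame with $(c,A,\tau)\in K$. The same holds after one iteration of the orbit sampler from any near state.
\end{lemma}

\begin{proof}
The second statement follows from Lemma~\ref{lem:orbit}(a), Eq.~\ref{reg} and Lemma~\ref{lem:one}(a). Since the sampler preserves $\pi$, it remains to prove that near states are overwhelming under $\pi$.

\emph{Part 1: two overwhelming events.} We use the prior mass argument of \citet{schwartz}. Let $R^*=\sum\varepsilon_{ij}^2=np+\tO(n\sqrt p)$. In the frame $(1,I)$, consider the states whose coordinates are all within $p^{-2}$ of $(1,f_i^*)$ and $(1,l_j^*)$. They have prior probability at least $e^{-\tO(p)}$ by (A2), and they satisfy $R\le R^*+\tO(1)$. Hence, outside a set of posterior probability $e^{-p}$,
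\begin{equation}
R\le R^*+\tO(p).
\label{lik}
\end{equation}
Next, the gamma full conditionals show that $\gamma_i(\nu+|\eta_i|^2)+\sum_jW_{ij}(\varepsilon_{ij}-D_{ij})^2$ has the $\chi^2_{\nu+p+k}$ law under $\pi$. Likewise $2b_\sigma w_j+\sum_iW_{ij}(\varepsilon_{ij}-D_{ij})^2$ has the $\chi^2_{2a_\sigma+n}$ law. So, with overwhelming probability, for all $i$ and $j$,
\begin{equation}
\sum_jW_{ij}(\varepsilon_{ij}-D_{ij})^2\le2p,\qquad
\sum_iW_{ij}(\varepsilon_{ij}-D_{ij})^2\le2n,\qquad \log_+W_{ij}\lesssim1.
\label{chi}
\end{equation}
We show that every state satisfying Eqs.~\ref{lik} and \ref{chi} is near.

\emph{Part 2: a rough bound on most rows and columns.} Let $m=\lceil\sqrt n\rceil$, and let $u_{(m)},v_{(m)}$ be the $m$th largest weights. Put $\tilde u_i=\min(u_i,u_{(m)})$, $\tilde v_j=\min(v_j,v_{(m)})$ and $\tilde W_{ij}=\tilde u_i\tilde v_j$. We have $\sum\log W_{ij}\ge-R\ge-2np$, and at least half of the $W_{ij}$ are at most $u_{(m)}v_{(m)}$. With Eq.~\ref{chi}, this gives $|\log(u_{(m)}v_{(m)})|\lesssim1$. Therefore
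\[
\sum\log(W_{ij}/\tilde W_{ij})\le pm\log\frac{\max W_{ij}}{u_{(m)}v_{(m)}}\lesssim p\sqrt n.
\]
The probability vector $\tilde u/\sum\tilde u_i$ has entries at most $1/m$. So it is a mixture of uniform distributions on sets of size $m$, and the same is true for $\tilde v$. Let $\tilde E=(\tilde W_{ij}^{1/2}\varepsilon_{ij})$. Both $|\sum\tilde W_{ij}E'_{ij}|$ and $\|\tilde E\|^2$ are separately convex and homogeneous of degree one in $\tilde u$ and $\tilde v$. Thus Eq.~\ref{op} yields
\[
\Big|\sum\tilde W_{ij}E'_{ij}\Big|\lesssim m^{-1/2}\sum\tilde W_{ij},\qquad
\|\tilde E\|^2\lesssim m^{-1}\sum\tilde W_{ij}.
\]
The matrix $(\tilde W_{ij}^{1/2}D_{ij})$ has rank at most $2k$, so
\begin{equation}
2\Big|\sum\tilde W_{ij}\varepsilon_{ij}D_{ij}\Big|\le4k\|\tilde E\|^2+\frac12\sum\tilde W_{ij}D_{ij}^2.
\label{cross}
\end{equation}
Since $W\ge\tilde W$ entrywise, there is a number $0\le\zeta\lesssim n^{-1/4}$ with
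\[
R\ge\sum\big\{(1-\zeta)\tilde W_{ij}-\log\tilde W_{ij}+\tfrac12\tilde W_{ij}D_{ij}^2\big\}-\tO(p\sqrt n).
\]
Comparison with Eq.~\ref{lik} gives $\avg\{\psi((1-\zeta)\tilde W_{ij})+\tilde W_{ij}D_{ij}^2\}\lesssim n^{-1/4}$.

Choose a row $i_0$ whose average is at most the overall average, and scale the frame so that $(1-\zeta)\tilde u_{i_0}=1$. Then $\tilde v_j\in[1/2,2]$ for all but a fraction $\tO(n^{-1/4})$ of the columns. It follows that $\tilde u_i\in[1/4,4]$ for all but such a fraction of the rows. Let $I$ and $J$ be these good rows and columns, without the truncated ones. Then $\|D_{IJ}\|_F^2\lesssim np\cdot n^{-1/4}$.

\emph{Part 3: all weights are bounded.} Let $F,L,F^*,L^*$ be the matrices with rows $f_i^T,l_j^T,f_i^{*T},l_j^{*T}$. The $k$th singular value of $F_I^*L_J^{*T}$ is at least $\sqrt{np}/C$. Hence $F_IL_J^T$ has rank $k$, and the projections onto the column spaces of $L_J$ and $L_J^*$ differ by at most $C\|D_{IJ}\|/\sqrt{np}\lesssim n^{-1/8}$.

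For any row $i$, Eqs.~\ref{op} and \ref{lin} show that the vector $(Z_{ij})_{j\in J}$ has squared distance $(1+o(1))p$ from the column space of $L_J^*$. Its norm is $\tO(\sqrt p)$, so the same holds for $L_J$. Thus $\sum_jv_j(Z_{ij}-f_i^Tl_j)^2\ge p/3$, and Eq.~\ref{chi} gives $u_i\le6$. The same argument for columns gives $\sum_iu_i(Z_{ij}-f_i^Tl_j)^2\ge n/5$ and $v_j\le10$.

\emph{Part 4: the sharp bound.} We have the identity
\[
R-R^*=\sum\big\{\psi(W_{ij})+(W_{ij}-1)E'_{ij}-2W_{ij}\varepsilon_{ij}D_{ij}+W_{ij}D_{ij}^2\big\}.
\]
The matrix $(W_{ij}-1)$ has rank at most two, and $(W_{ij}-1)^2\le C\psi(W_{ij})$ by Part 3. So the second terms sum to at most $\frac12\sum\psi(W_{ij})+\tO(p)$ in absolute value. The third terms are controlled by Eq.~\ref{cross} with $W$ in place of $\tilde W$, where now $\|\tilde E\|^2\lesssim p$. By Eq.~\ref{lik},
\[
\avg\{\psi(W_{ij})+W_{ij}D_{ij}^2\}\lesssim1/n.
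\]
Rescale the frame so that $\avg v_j=1$. Then $\avg\psi(W_{ij})=\avg\psi(u_i)+\avg\psi(v_j)$, so both averages are $\tO(1/n)$.

Multiply row $i$ of $F$ and $F^*$ by $\sqrt{u_i/n}$, and row $j$ of $L$ and $L^*$ by $\sqrt{v_j/p}$. Mark the results with bars. The singular values of $\bar F^*$ and $\bar L^*$ lie in $[1/C,C]$, and $\bar F\bar L^T=\bar F^*\bar L^{*T}+\tO(n^{-1/2})$ in Frobenius norm. Put $G=\bar L^T\bar L^*(\bar L^{*T}\bar L^*)^{-1}$. Then $\bar FG=\bar F^*+\tO(n^{-1/2})$, so $G$ is invertible. It follows that $(\bar FG)(\bar LG^{-T}-\bar L^*)^T=\tO(n^{-1/2})$, and hence $\bar LG^{-T}=\bar L^*+\tO(n^{-1/2})$. The coordinates $FG$ and $LG^{-T}$ are near.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:1}}
We first bound the displacement of a stationary chain by a forward-backward martingale decomposition, an idea due to \citet{lyons}. Let $h$ be a function of the block in question, let $\xi$ denote all other variables, and put $\bar h(\xi)=\E_\pi(h\mid\xi)$. Suppose that $\Var_\pi(h\mid\xi)\le s^2$ for $\xi$ in an overwhelming set $\mathcal G$. Let $\xi_t$ be the value of $\xi$ at the $t$th update of the block. On the event that $\xi_1,\dots,\xi_t\in\mathcal G$,
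\[
h_t-h_0=\sum_{a\le t}1_{\mathcal G}(\xi_a)\{h_a-\bar h(\xi_a)\}-\sum_{a\le t}1_{\mathcal G}(\xi_a)\{h_{a-1}-\bar h(\xi_a)\}.
\]
Every term has mean zero given $\xi_a$, and second moment at most $s^2$. For an exact draw, the path before the $a$th update and the path after it are independent given $\xi_a$. So the terms within each sum are orthogonal. For $t\le p$ and $b>0$, this gives
\begin{equation}
\mathbb P_\pi(|h_t-h_0|>b)\le4ts^2/b^2+o(1).
\label{disp}
\end{equation}
For a general invariant update of the block, the triangle inequality gives Eq.~\ref{disp} with $t^2$ in place of $t$.

Let $q_1$ and $q_2$ be the posterior lower quartile and median of $h$, and let $\mu=\pi(\cdot\mid h\le q_1)\le4\pi$.

(a) Take $h=\|\Lambda\|$. By Lemma~\ref{lem:post}, with overwhelming probability $w_j\in[1/C,C]$ for all $j$, $\sum\gamma_i\eta_i\eta_i^T\succeq nI/C$, $h\ge\sqrt p/C$ and $\delta_1\le C$. So on an overwhelming set the full conditional of $\Lambda$ is normal with covariance at most $CI/n$. The Gaussian Poincar\'e inequality gives $s^2=C/n$.

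Now condition $\pi$ on an orbit of the maps $(\delta_1,\Lambda,\eta)\mapsto(g\delta_1,g^{-1/2}\Lambda,g^{1/2}\eta)$, $g>0$. These preserve the likelihood and the conditional prior of $\Lambda$. Thus $g$ has a gamma law with shape $a_1+nk/2$, and $\log h$ has conditional density at most $C(a_1+n)^{1/2}$. If $a_1$ is random, then $a_1\le n$ with overwhelming probability, since its conditional density is proportional to its prior times $\delta_1^{a_1}/\Gamma(a_1)$. Therefore $\log q_2-\log q_1\ge n^{-1/2}/C$, and $q_2-q_1\ge\sqrt{p/n}/C$.

We always have $\|\Omega\|^{1/2}\ge h$, so $\pi(\|\Omega\|^{1/2}>q_2)\ge1/2$. Also $\|\Omega\|^{1/2}\le h+C$ with overwhelming probability. Eq.~\ref{disp} with $b=(q_2-q_1)/2$ gives $\mathbb P_\mu(\|\Omega_t\|^{1/2}>q_2)\le Ct/p+o(1)$. This is at most $1/4$ when $t/p$ is below a small constant.

(b) Take $h=\avg\log w_j=-p^{-1}\log\det\Sigma$. The $w_j$ are conditionally independent gamma variables of shape $a_\sigma+n/2$, so $s^2=C/(np)$. Condition $\pi$ on an orbit of Eq.~\ref{action} with $A=I$. At a given state, minus the second derivative of the conditional log density of $h$ is
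\[
\frac12\sum_i\gamma_i(\nu+|\eta_i|^2)+b_\sigma\sum_jw_j.
\]
By Lemma~\ref{lem:post}, this is at most $Cp$ with overwhelming probability. It changes by a factor of at most $e$ when $h$ moves by at most one. From such a state, the density loses at most a constant factor over a distance $p^{-1/2}$ in the uphill direction, so its value at the state is at most $C\sqrt p$. Hence $q_2-q_1\ge p^{-1/2}/C$. Eq.~\ref{disp} now gives $\mathbb P_\mu(h_t>q_2)\le Ct/n+o(1)$, while $\pi(h>q_2)=1/2$.

The last assertion follows by replacing $t$ with $t^2$ in both bounds. \qed

\subsection*{Proof of Theorem~\ref{thm:2}}
We couple two chains, each with its own frame. The coupling first contracts the discrepancies and then makes the chains meet, as in the one-shot coupling of \citet{rr}.

\paragraph{Normalizing a block.}
For central coordinates $(v_j,l_j)$, let $S$ be as in Eq.~\ref{nat}, and put
\[
\bar v=\avg v_j,\qquad H=\avg v_jl_jd_j^T,\qquad V=\avg v_jd_jd_j^T,\qquad G=I-H^TS^{-1}.
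\]
To \emph{normalize} $\theta$ is to pass to the frame in which its coordinates are $(v_j/\bar v,Gl_j)$. In the new frame $\bar v=1$ and $H=0$. Since $\bar v-1$ and $G-I$ are $\tO(n^{-1/2})$, the coordinates remain central. We normalize $x$ in the same way, with the blocks exchanged.

\begin{lemma}
\label{lem:transfer}
Suppose that two chains draw a block of $N\in\{n,p\}$ coordinates $z_j,z_j'$, using the couplings of Lemma~\ref{lem:one}(b) independently over $j$. Let $\bar\Delta=(\sum_j\Delta_j^2)^{1/2}$ and $\omega=\avg|z_j-z_j'|$. Normalize this block in each chain. Let $\Gamma$ be the Euclidean norm, over the coordinates of the other block, of the first term in Eq.~\ref{disc}. Then
\[
\E\omega\lesssim\frac{\bar\Delta}{\sqrt{np}},\qquad
\E\Gamma\lesssim\frac{\bar\Delta}{\sqrt n}+\Big(\frac{\bar\Delta}{\sqrt N}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We use the notation of the block $\theta$, and the argument applies equally to $x$. The other block has $m=np/N$ coordinates, and this is also the value of $m$ in Eq.~\ref{cond} for the block drawn. The first bound follows from Lemma~\ref{lem:one}(b) and the Cauchy--Schwarz inequality.

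Before normalization, define
\[
t_i=(t_i^1,t_i^2,t_i^3)=\avg_j\big(E'_{ij}v_j,\ \varepsilon_{ij}v_jl_j,\ \varepsilon_{ij}v_jl_j^*\big).
\]
Centrality and Eq.~\ref{lin} give $|t_i|\lesssim n^{-1/2}$. Normalization replaces $d_j$ by $d_j-H^TS^{-1}l_j$. Substitution in Eq.~\ref{nat} gives the new parameters exactly:
\begin{align*}
r_i^\circ&=1+\bar v^{-1}\big\{t_i^1-2f_i^{*T}(Gt_i^2-t_i^3)+f_i^{*T}(V-H^TS^{-1}H)f_i^*\big\},\\
e_i^\circ&=\bar v^{-1}Gt_i^2,\qquad S^\circ=\bar v^{-1}GSG^T.
\end{align*}
Between the two chains, $\bar v,H,S,G$ differ by $\tO(\omega)$, and $V$ differs by $\tO(n^{-1/2}\omega)$. Also $t_i,H,V$ are $\tO(n^{-1/2})$. Hence
\[
|r_i^\circ-r_i^{\circ\prime}|+|e_i^\circ-e_i^{\circ\prime}|+n^{-1/2}\|S^\circ-S^{\circ\prime}\|\lesssim|t_i-t_i'|+n^{-1/2}\omega.
\]
So, for any two sets of central coordinates,
\begin{equation}
\Gamma\lesssim\sqrt N\,\|t-t'\|_F+\sqrt p\,\omega.
\label{gamma}
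\end{equation}
Each of the $2k+1$ columns of $\sqrt N(t-t')$ has the form $N^{-1/2}\mathsf Eo$. Here $\mathsf E$ is $E$ or $E'$, transposed if the block is $x$. The entries $o_j=g_j(z_j)-g_j(z_j')$ are independent, and each $g_j$ has Lipschitz constant $\tO(1)$. By Lemma~\ref{lem:one}(b) and Eq.~\ref{op},
\begin{align*}
N^{-1/2}|\mathsf E\,\E o|&\lesssim N^{-1/2}\sqrt p\,\frac{\bar\Delta}{\sqrt m}=\frac{\bar\Delta}{\sqrt n},\\
N^{-1}\E|\mathsf E(o-\E o)|^2&\lesssim\frac mN\sum_j\Var o_j\lesssim\avg\Delta_j\le\frac{\bar\Delta}{\sqrt N}.
\end{align*}
Inserting these bounds in Eq.~\ref{gamma} proves the lemma.
\end{proof}

\paragraph{Contraction.}
Start the two chains at central states, and put $\vartheta=n^{-1/2}+\sqrt{n/p}$. In each iteration we normalize $\theta$, perform the two orbit steps independently, draw $x$, normalize $x$, and draw $\theta$. The block draws are coupled as in Lemma~\ref{lem:transfer}, and the orbit steps are conditioned on the events of Lemma~\ref{lem:orbit}. Over a bounded number of iterations, all this conditioning changes the law of each chain negligibly. The coordinates stay central, and after the first orbit step the frames stay in a fixed compact set.

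Let $X_t$ and $\Theta_t$ be the expectations of $\bar\Delta$ for the draws of $x$ and $\theta$ in iteration $t$. We need to bound the contribution of the second term in Eq.~\ref{disc}, which comes from the prior. For $x$, it is $\tO(p^{-1/2})$ per coordinate, so its norm is $\tO(\sqrt{n/p})$. For $\theta$, the function $U$ is unchanged by signed permutations of the rows of $B$. So the norm is at most a power of $\log n$ times
\begin{equation}
\sqrt{p/n}\,\{|c-c'|+\dist(B,B')\}.
\label{prior}
\end{equation}
Eq.~\ref{reg} gives $X_1\lesssim\sqrt p$. Lemma~\ref{lem:transfer} and Eq.~\ref{prior} then give $\Theta_1\lesssim\sqrt{p/n}$.

Consider iteration $t+1$. The orbit step does not change the coordinates, so Lemma~\ref{lem:transfer} and Jensen's inequality give
\begin{equation}
X_{t+1}\lesssim\frac{\Theta_t}{\sqrt n}+\Big(\frac{\Theta_t}{\sqrt p}\Big)^{1/2}+\sqrt{\frac np}
\lesssim\frac{\Theta_t}{\sqrt n}+\sqrt{\frac np}.
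\label{recx}
\end{equation}
The second inequality holds because the middle term is the geometric mean of the other two.

Let $\omega_\theta$ and $\omega_x$ be the values of $\omega$ for the latest draws of $\theta$ and $x$. Normalization keeps the average distance between the two blocks $\theta$ at $\tO(\omega_\theta)$. By Lemma~\ref{lem:orbit}(b), the braces in Eq.~\ref{prior} are $\tO(n/p+p^{-1/2}+\omega_\theta)$ after the orbit step. Normalizing $x$ multiplies $c$ by a scalar, and $B$ on the right by a matrix. These factors differ by $\tO(\omega_x)$ between the chains. So Eq.~\ref{prior} is
\begin{equation}
\tO\big(\vartheta+\sqrt{p/n}\,(\omega_\theta+\omega_x)\big).
\label{prior2}
\end{equation}
By Lemma~\ref{lem:transfer} and Eq.~\ref{recx},
\[
\Theta_{t+1}\lesssim\frac{X_{t+1}}{\sqrt n}+\Big(\frac{X_{t+1}}{\sqrt n}\Big)^{1/2}+\vartheta+\frac{\Theta_t+X_{t+1}}n
\lesssim\frac{\Theta_t}n+1.
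\]
Since $\Theta_1\lesssim n^{(\alpha-1)/2}$ and $T-2=1+\lceil(\alpha-1)/2\rceil$, we obtain $\Theta_{T-2}\lesssim1$.

\paragraph{Meeting.}
In iteration $T-1$, use a maximal coupling of each whole block. The total variation distance between product measures is at most a constant times the Euclidean norm of the coordinatewise Hellinger distances. So the coordinates of $x$ agree outside an event of probability $\tO(X_{T-1})$, which is $\tO(\vartheta)$ by Eq.~\ref{recx}.

When they agree, $\Gamma=\omega_x=0$. By Eq.~\ref{prior2}, the coordinates of $\theta$ then also agree, outside an event of probability $\tO(\vartheta+\Theta_{T-2}/n)=\tO(\vartheta)$. The two states now lie on the same orbit, and the orbit step of iteration $T$ can be coupled to make them equal. Thus
\[
\|\mathsf P^T(s,\cdot)-\mathsf P^T(s',\cdot)\|_{\mathrm{TV}}\lesssim\vartheta
\quad\text{for all central states }s,s'.
\]
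Whether or not they meet, both chains are central at time $T$ with overwhelming probability. Making $M$ attempts gives the bound $\tO(\vartheta^M)$ at time $MT$. We take $s'\sim\pi$, use Lemma~\ref{lem:post}, and recall that the distance to $\pi$ does not increase with $t$. This proves the theorem for every $\mu$ under which central states are overwhelming. Case (i) follows from Lemma~\ref{lem:post}, and case (ii) from the next lemma.

\begin{lemma}
\label{lem:cold}
Assume (A1) and (A2). For $\Lambda^{(0)}$ outside a set of probability $O(1/\log n)$, the cold start ends in a central state with overwhelming probability.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda^{(0)}$ and use the frame $(1,I)$. The $k\times k$ matrix $G_0=\Lambda^T\Lambda^*$ has independent $\mathcal N(0,\Lambda^{*T}\Lambda^*/p)$ rows. So $\|G_0^{-1}\|\le\log n$ outside an event of probability $O(1/\log n)$, which we discard. The remaining bounds fail with negligible probability jointly over $\Lambda$ and the draws. By Markov's inequality, the same is true given $\Lambda$, outside a negligible set of $\Lambda$.

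\emph{First draw of $x$.} Let $\tilde{\mathbf y}_i=(\gamma_i^*)^{1/2}\mathbf y_i$. By Eq.~\ref{lin}, $|\tilde{\mathbf y}_i|^2=|\Lambda^*f_i^*|^2+\tr\Sigma^*+\tO(\sqrt p)$. Also $|\Lambda^T\tilde{\mathbf y}_i|\lesssim1$, $\|G_0\|\lesssim1$ and $P=(I+\Lambda^T\Lambda)^{-1}=I/2+o(1)$. Step 2 therefore gives
\begin{gather*}
u_i=s_i+\tO(p^{-1/2}),\qquad s_i=p/(|\Lambda^*f_i^*|^2+\tr\Sigma^*),\\
f_i=PG_0f_i^*+\xi_i,\qquad \xi_i=P\Lambda^T\Sigma^{*1/2}\varepsilon_i+u_i^{-1/2}P^{1/2}\zeta_i,
\end{gather*}
where the $\zeta_i$ are independent standard normal vectors. The $s_i$ are, up to a common factor in $[1/C,C]$, weights allowed in Eq.~\ref{lin}. We have $s_i^{\pm1},|\xi_i|\lesssim1$.

If numbers $o_i=\tO(1)$ are fixed given the data, then $|E^To|\lesssim\sqrt{np}$, and Gaussian tails give $|\sum o_i\xi_i|\lesssim\sqrt n$. Apply this with $o_i=s_i\varepsilon_{ij}$ and with the entries of $s_if_i^*$. Together with Eq.~\ref{lin}, it shows that the averages over $i$ of $u_if_i\varepsilon_{ij}$, $u_if_i^*\varepsilon_{ij}$ and $u_iE'_{ij}$ are $\tO(n^{-1/2})$. It also shows that
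\[
S_1:=\avg u_if_if_i^{*T}=PG_0S_0+\tO(n^{-1/2}),\qquad S_0:=\avg u_if_i^*f_i^{*T}.
\]
Thus $\|S_1^{-1}\|\lesssim1$. Since $S_x\succeq S_1S_0^{-1}S_1^T$, we also have $\|S_x^{-1}\|\lesssim1$.

\emph{First draw of $\theta$.} Regress $(Z_{ij})_i$ on $(f_i)_i$ with weights $u_i$. The coefficient is $S_x^{-1}S_1l_j^*+\tO(n^{-1/2})$. The mean weighted squared residual is $\bar u(1+l_j^{*T}Ql_j^*)+\tO(n^{-1/2})$, where $\bar u=\avg u_i$ and $Q=(S_0-S_1^TS_x^{-1}S_1)/\bar u\succeq0$ has norm $\tO(1)$. By Lemma~\ref{lem:one}(a), there is a moderate frame in which
\[
l_j=l_j^*+\tO(n^{-1/2}),\qquad v_j=(1+l_j^{*T}Ql_j^*)^{-1}+\tO(n^{-1/2}).
\]

\emph{Second sweep.} Eqs.~\ref{lin} and \ref{nat} now give $r_i=\bar v+\tO(n^{-1/2})$, $e_i=\tO(n^{-1/2})$ and $\bar v^{\pm1},\|S^{\pm1}\|\lesssim1$. By Lemma~\ref{lem:one}(a), the new $x$ is central once the frame is rescaled by $\bar v$. The frame is still moderate, so the new $\theta$ is central by Eq.~\ref{reg} and Lemma~\ref{lem:one}(a).
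\end{proof}

This completes the proof of Theorem~\ref{thm:2}. \qed

\subsection*{Proof of Theorem~\ref{thm:3}}
Let $x$ have central coordinates. The collapsed step and Step 3 together keep these coordinates and draw $(c,A,\tau)$ and $(v_j,l_j)_j$. Their joint law is proportional to the product of the measure $\chi$ in Lemma~\ref{lem:orbit}, the prior of $(v_j,l_j)_j$ given $(c,A,\tau)$, and $e^{-R/2}$.

Let $R_x$ be the value of $R$ at $v_j=1$ and $l_j=l_j^*$. The prior mass argument for Eq.~\ref{lik} gives $R\le R_x+\tO(p)$ with overwhelming probability. On the other hand, Eq.~\ref{reg} and the inequality $v\le2\psi(v)+2$ give
\[
\frac{R-R_x}{np}=\avg\big\{\psi(v_j)+(r_j-1)(v_j-1)-2v_je_j^Td_j+v_jd_j^TS_xd_j\big\}
\ge\frac{\mathcal D_\theta}C-\tO(1/n).
\]
So the new coordinates are near. Given them, $(c,A,\tau)$ has the law in Eq.~\ref{orbit2}. By Lemma~\ref{lem:orbit}(a), the collapsed step therefore produces $(c,A,\tau)\in K$ with overwhelming probability. The draws of $\theta$ and $x$ that follow are then central, by Lemma~\ref{lem:one}(a).

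Now start two chains at central states and normalize $x$ in each. Their coordinates satisfy $\sum_i|z_i-z_i'|^2\lesssim1$ and $\omega\lesssim n^{-1/2}$. By Eqs.~\ref{op} and \ref{gamma}, $\Gamma\lesssim\sqrt{p/n}$. Perform the collapsed steps independently. Both frames lie in $K$, so Eq.~\ref{prior} is also $\tO(\sqrt{p/n})$. Hence the draw of $\theta$ has $\bar\Delta\lesssim\sqrt{p/n}$.

Couple that draw coordinatewise and normalize $\theta$. As in Eq.~\ref{recx}, the next draw of $x$ has $\E\bar\Delta\lesssim\sqrt p/n+\sqrt{n/p}$. A maximal coupling makes the coordinates of $x$ equal, outside an event whose probability is of this order. The law of the second iteration depends only on these coordinates, so the chains can then be made equal. We make $M$ attempts and conclude by Lemmas~\ref{lem:post} and \ref{lem:cold}, as before. \qed

\subsection*{Proof of Proposition~\ref{prop}}
Take $\gamma_i^*\sim\Ga(\nu_0/2,\nu_0/2)$ and standard normal $f_i^*$ and $\varepsilon_{ij}$. Then (A2) follows from tail bounds and the law of large numbers. Let $\lambda$ be a generic row of $\Lambda^*$, let $s_h$ indicate its nonzero entries, and let $\zeta$ be an independent standard normal variable. A unit vector $b$ has an entry of modulus at least $k^{-1/2}$. So $\mathbb P(|b^T\lambda|\ge t)\ge q\,\mathbb P(|\zeta|\ge t\sqrt k)$, which exceeds $(\kappa+1)^{-1}$ for small $t$. Uniform convergence over half-spaces gives (A3).

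For (A4), consider first $\bar\Phi(B)=\E\Phi(B;\Lambda^*)$. Write a row of $B$ as $re$, with $r>0$ and $|e|=1$, and put $g_r(t)=\E\rho(r\sqrt t\,\zeta)$. Then $\E\rho(re^T\lambda)=\E g_r(\sum_he_h^2s_h)$. The function $g_r$ is strongly concave on $[0,1]$, uniformly for $r$ in a compact subset of $(0,\infty)$. Hence, on such a set,
\[
\E\rho(re^T\lambda)\ge q\,g_r(1)+C^{-1}q(1-q)\Big(1-\sum_he_h^4\Big).
\]
The last bracket is at least half the squared distance from $e$ to the nearest signed coordinate vector. Hadamard's inequality gives $-\log|\det B|\ge-\sum_h\log|b_h|$, with equality only for orthogonal rows. Finally, $qg_r(1)-\log r$ has a positive second derivative in $\log r$. It tends to infinity at both ends because $q(\kappa+1)>1$. Let $r^*$ be its minimizer.

These facts show that the minimizers of $\bar\Phi$ are exactly the signed permutation matrices multiplied by $r^*$. They also show that $\bar\Phi$ grows quadratically near these points, so its Hessian there is positive definite. On compact sets, $\Phi(\cdot;\Lambda^*)$ and its first two derivatives converge uniformly in probability to those of $\bar\Phi$. This gives (A4) on any fixed compact set. Outside a large compact set, (A4) follows from Eq.~\ref{coercive}. \qed

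\end{document}
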